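# A short convergence proof for block-iterative SMART and EMML

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that the system $y=Px$, with $y$ positive and $P$ nonnegative, has a nonnegative solution. Byrne proved that the block-iterative SMART, with a positive starting vector and separable parameters obeying a column-sum bound, converges to the nonnegative solution nearest its starting vector in weighted cross-entropy. He also proved that the block-iterative EMML method converges to some nonnegative solution under the same conditions. We derive both theorems from one identity, which compares the two updates made from the same point. The proof is self-contained and uses no auxiliary minimization, dual variables or projection theorem. The blocks may be taken in any order that uses each of them infinitely often.**

***Index Terms*—block-iterative algorithms, convergence, cross-entropy, EMML, SMART.**

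## I. Introduction

Reconstructing a tomographic image often amounts to finding a nonnegative solution of a large linear system with nonnegative coefficients. Two standard iterations for this task are the *simultaneous multiplicative algebraic reconstruction technique* (SMART) and the *expectation maximization maximum likelihood* (EMML) method. Their block-iterative versions, BI-SMART and BI-EMML, use only some of the equations at each step.

The main theorem of Byrne's paper [1, Theorem 3.1] gives conditions on the parameters under which BI-SMART converges for a consistent system, and it identifies the limit. Our purpose is to give a simpler proof of that theorem at full strength. The same lines prove its companion for BI-EMML [1, Theorem 4.1]. Like those theorems, this paper concerns only consistent systems.

For $p\ge0$ and $t>0$ the *Kullback-Leibler distance* is $KL(p,t)=p\log(p/t)+t-p$, with $0\log0=0$. Fix positive numbers $\gamma_1,\dots,\gamma_J$. For vectors $u\ge0$ and $x>0$ (vector inequalities are entrywise) the weighted cross-entropy is

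$$D(u,x)=\sum_{j=1}^J\gamma_j^{-1}KL(u_j,x_j).\tag{1.1}$$

Applying $\log s\le s-1$ to $s=\sqrt{t/p}$ gives $KL(p,t)\ge(\sqrt p-\sqrt t)^2$, which also holds for $p=0$. Clearly $KL(p,t)\to0$ as $t\to p$. So, for fixed $u$ and $p$, we have the following two facts.

- **(K1)** $D(u,x)\ge0$, and if $\{D(u,x^k)\}$ is bounded then so is $\{x^k\}$.
- **(K2)** $D(u,x^k)\to0$ if and only if $x^k\to u$. Likewise, $KL(p,t_k)\to0$ if and only if $t_k\to p$.

Throughout, $P$ is a nonnegative $I$ by $J$ matrix and $y$ is a positive vector. A *solution* is a vector $u\ge0$ with $Pu=y$, and we assume that one exists. Then $P$ has no zero row, so $Px>0$ whenever $x>0$.

The *blocks* $B_1,\dots,B_N$ are subsets of $\{1,\dots,I\}$ that cover it and may overlap. Step $k$ uses the block $B_{n(k)}$, and we assume that every block is used infinitely often. This includes the cyclic order $n(k)=k\,(\mathrm{mod}\,N)+1$ of [1].

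## II. The SMART and EMML steps

Choose positive weights $w_{ni}$, for $i\in B_n$, such that

$$\gamma_j\sum_{i\in B_n}w_{ni}P_{ij}\le1\quad\text{for all } n \text{ and } j.\tag{2.1}$$

In the notation of [1], $w_{ni}=\delta_n\alpha_{ni}$ and (2.1) is condition (3.3). Given $x>0$, write $r_i=y_i/(Px)_i$. The two steps for block $B_n$ are as follows.

**BI-SMART:**

$$(S_nx)_j=x_j\exp\Big(\gamma_j\sum_{i\in B_n}w_{ni}P_{ij}\log r_i\Big).\tag{2.2}$$

**BI-EMML:**

$$(E_nx)_j=x_j\Big(1+\gamma_j\sum_{i\in B_n}w_{ni}P_{ij}(r_i-1)\Big).\tag{2.3}$$

These are the steps (3.2) and (4.2) of [1].

Fix $j$, give each number $r_i$ with $i\in B_n$ the weight $\gamma_jw_{ni}P_{ij}$, and give the number $1$ the weight left over, which is nonnegative by (2.1). The factors multiplying $x_j$ in (2.2) and (2.3) are the geometric and arithmetic means of these numbers. Hence

$$0<S_nx\le E_nx.\tag{2.4}$$

Viewing the two algorithms as geometric and arithmetic means is well established; see, for example, [2].

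Several convergence proofs for SMART and its block versions are known. Darroch and Ratcliff [3] treat blocks with unit column sums, using the inequality of the means and the log-linear form of the iterates. A concise proof for a single normalized block is in [4, Section 5.1]. Censor and Segman [5] treat the case $\gamma_j=1$ in almost cyclic order; the proof in [6, Section 6.7] follows a Lagrangian along a sequence of dual vectors.

Csiszár [7] rewrites SMART as a sequence of exact projections in a larger space, so that his theorem on cyclic projections [8] applies. Von Lindheim and Steidl [9] extend this to normalized blocks. The mirror descent analysis of SMART in [10] rests on the log-sum inequality. The proof in [1] derives a descent inequality, and then analyzes the step again, through an auxiliary function, to identify the limit.

## III. Block-iterative SMART

**Theorem 3.1:** *Suppose that $y=Px$ has a nonnegative solution, that (2.1) holds, and that every block is used infinitely often. For every $x^0>0$ the sequence $x^{k+1}=S_{n(k)}x^k$ converges to a solution $z$, and $D(z,x^0)<D(u,x^0)$ for every other solution $u$.*

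We measure the error in block $B_n$ by

$$R_n(x)=\sum_{i\in B_n}w_{ni}KL(y_i,(Px)_i)\ge 0.$$

The following identity is the only calculation in the proof.

**Lemma 3.1:** *Let $x$ and $v$ be positive vectors, and put $g=S_nx$ and $a=E_nx$. If $u\ge0$ satisfies the equations in $B_n$, then*

$$D(u,x)-D(u,v)=R_n(x)+\sum_{j=1}^J\gamma_j^{-1}\Big[u_j\log\frac{v_j}{g_j}+(a_j-v_j)\Big].\tag{3.1}$$

**Proof:** The left side equals $\sum_j\gamma_j^{-1}[u_j\log(v_j/x_j)+x_j-v_j]$. Subtracting the sum on the right cancels $v$ and leaves

$$\begin{aligned}
\sum_{j}\gamma_j^{-1}\Big[u_j\log\frac{g_j}{x_j}+x_j-a_j\Big]
&=\sum_{i\in B_n}w_{ni}\sum_jP_{ij}\big[u_j\log r_i+x_j(1-r_i)\big]\\
&=\sum_{i\in B_n}w_{ni}\big[y_i\log r_i+(Px)_i-y_i\big]=R_n(x).\qquad\blacksquare
\end{aligned}$$

**Lemma 3.2:** *Under the hypotheses of Theorem 3.1, every sequence with $x^0>0$ and $S_{n(k)}x^k\le x^{k+1}\le E_{n(k)}x^k$ for all $k$ converges to a solution.*

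**Proof:** For $x=x^k$ and $v=x^{k+1}$ we have $g\le v\le a$, so both terms in the bracket in (3.1) are nonnegative. Thus

$$D(u,x^k)-D(u,x^{k+1})\ge R_{n(k)}(x^k)\ge0\tag{3.2}$$

whenever $u\ge0$ satisfies the equations in $B_{n(k)}$. Taking $u$ to be a solution and using (K1), we see that $R_{n(k)}(x^k)\to0$ and that $\{x^k\}$ is bounded. Choose a convergent subsequence $x^{k_m}\to z\ge0$.

Suppose that $Pz\ne y$. Let $l_m\ge k_m$ be the first step whose block contains an equation that $z$ violates. It exists because the blocks cover all the equations and each block recurs. At the steps $k_m\le k<l_m$, (3.2) applies with $u=z$, so

$$D(z,x^{l_m})\le D(z,x^{k_m})\to0 .$$

Hence $x^{l_m}\to z$, by (K2). Some block $B_n$ is used at infinitely many of the steps $l_m$, and along these $R_n(x^{l_m})\to0$. By (K2), $(Pz)_i=y_i$ for all $i\in B_n$, contrary to the choice of $l_m$.

So $z$ is a solution, and (3.2) applies with $u=z$ at every step. The sequence $\{D(z,x^k)\}$ is therefore nonincreasing. It has a subsequence tending to zero, so it tends to zero, and $x^k\to z$. ∎

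**Proof of Theorem 3.1:** By (2.4) and Lemma 3.2, $x^k$ converges to a solution $z$. For $v=g$ the identity (3.1) reads

$$D(u,x)-D(u,S_nx)=R_n(x)+\sum_{j=1}^J\gamma_j^{-1}(E_nx-S_nx)_j,\tag{3.3}$$

and the right side does not contain $u$. For any solution $u$, then, $D(u,x^k)-D(z,x^k)$ is the same for all $k$. Since $D(z,x^k)\to0$,

$$D(u,x^0)-D(z,x^0)=\lim_{k\to\infty}D(u,x^k)\ge0 .$$

By (K2) the limit is zero only if $x^k\to u$, that is, only if $u=z$. ∎

The proof is now complete. It dispenses with three parts of the earlier arguments.

First, the step is analyzed only once. Section V of [1] introduces an auxiliary function $G_n$ and three lemmas to obtain a decrease that does not depend on $u$. Comparing (3.3) with [1, (5.10)] shows that the remainder $G_n(x^{k+1},x^k)$ found there is just the weighted sum of the entries of $E_nx^k-S_nx^k$. Its nonnegativity, which [1] obtains from the log-sum inequality, is (2.4).

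Second, no estimate of the step length is needed. Inequality (3.2) controls $R_n$ only at the steps that use $B_n$, so the feasibility of a cluster point needs an argument, which [1] leaves to the reader. The usual one shows separately that $x^{k+1}-x^k\to0$ and uses a bound on the time between visits to a block. Here (3.2) is simply used again, at the cluster point.

Third, the minimizer is not studied separately. Its existence and uniqueness come out of the last display. There are no multipliers, no log-linear family whose closure must be taken, and no special treatment of solutions with zero entries.

The underlying ideas are classical. For a block with unit column sums, (3.3) is essentially the calculation of Darroch and Ratcliff [3], which is the closest antecedent of Lemma 3.1. Identifying the limit from a decrease that is the same for all solutions is the method of [8] and [1]. Stopping at the first violated block is a device from the theory of paracontractions and random projections [11], [12], and the freedom in the order of the blocks comes with it. Our contribution is the identity (3.1), which we have not seen stated with both updates and a free vector $v$, and the reduction of both theorems to it.

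## IV. Block-iterative EMML

The companion theorem, which has its own lemma in [1], needs no further calculation.

**Theorem 4.1:** *Suppose that $y=Px$ has a nonnegative solution, that (2.1) holds, and that every block is used infinitely often. For every $x^0>0$ the sequence $x^{k+1}=E_{n(k)}x^k$ converges to a solution.*

**Proof:** By (2.4), Lemma 3.2 applies. ∎

The identity also shows why the argument identifies the limit only for BI-SMART. For $v=a$ it reads

$$D(u,x)-D(u,E_nx)=R_n(x)+\sum_{j=1}^J\gamma_j^{-1}u_j\log\frac{(E_nx)_j}{(S_nx)_j}.\tag{4.1}$$

Byrne [1] reports that he could not find a formula for this decrease that is independent of the solution $u$. In general there is none. Take the single equation $x_1+2x_2=12$, with $\gamma_1=\gamma_2=1$, $w_{11}=1/2$ and $x=(1,1)$. Then (2.1) holds, $S_1x=(2,4)$ and $E_1x=(5/2,4)$. The sum in (4.1) equals $u_1\log(5/4)$, and $u_1$ ranges over $[0,12]$ as $u$ ranges over the solutions. The question in [1] of how the BI-EMML limit depends on $x^0$ is not settled here.

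## References

[1] C. Byrne, Choosing parameters in block-iterative or ordered subset reconstruction algorithms, *IEEE Transactions on Image Processing*, **14**, pp. 321–327, 2005.

[2] C. Byrne and Y. Censor, Proximity function minimization using multiple Bregman projections, with applications to split feasibility and Kullback-Leibler distance minimization, *Annals of Operations Research*, **105**, pp. 77–98, 2001.

[3] J. Darroch and D. Ratcliff, Generalized iterative scaling for log-linear models, *The Annals of Mathematical Statistics*, **43**, pp. 1470–1480, 1972.

[4] I. Csiszár and P. Shields, Information theory and statistics: a tutorial, *Foundations and Trends in Communications and Information Theory*, **1**, pp. 417–528, 2004.

[5] Y. Censor and J. Segman, On block-iterative entropy maximization, *Journal of Information and Optimization Sciences*, **8**, pp. 275–291, 1987.

[6] Y. Censor and S. A. Zenios, *Parallel Optimization: Theory, Algorithms, and Applications*, Oxford University Press, 1997; also arXiv:2609.24505.

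[7] I. Csiszár, A geometric interpretation of Darroch and Ratcliff's generalized iterative scaling, *The Annals of Statistics*, **17**, pp. 1409–1413, 1989.

[8] I. Csiszár, I-divergence geometry of probability distributions and minimization problems, *The Annals of Probability*, **3**, pp. 146–158, 1975.

[9] J. von Lindheim and G. Steidl, Generalized iterative scaling for regularized optimal transport with affine constraints: application examples, arXiv:2305.07071, 2023.

[10] M. Raus, Y. Elshiaty and S. Petra, Accelerated Bregman divergence optimization with SMART: an information geometric point of view, arXiv:2401.05196, 2024.

[11] L. Elsner, I. Koltracht and M. Neumann, Convergence of sequential and asynchronous nonlinear paracontractions, *Numerische Mathematik*, **62**, pp. 305–319, 1992.

[12] H. H. Bauschke and J. M. Borwein, Legendre functions and the method of random Bregman projections, *Journal of Convex Analysis*, **4**, pp. 27–67, 1997.
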